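# Robust learning of polynomial classifiers: efficient up to degree four, hard from degree six

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether the adversarial robustness available to a family of classifiers can be reached by an efficient training procedure. Fawzi, Fawzi and Frossard (2015) raised this question for polynomial classifiers. In the realizable setting, we answer it in every degree except five.

Suppose that some polynomial of degree at most four classifies a task with robustness $\rho$, in an $\ell_p$ norm with $2\le p\le\infty$. We give a polynomial-time algorithm that learns a classifier with certified robustness $\rho/C$, where $C$ is an absolute constant. No distributional or conditioning assumption is needed. This is possible even though the robustness of a *given* cubic classifier is believed to be inapproximable within a polynomial factor. The learned classifier avoids that problem by solving a symmetric zero-sum game at each input.

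From degree six on, we show that every efficient learner loses a polynomial factor in the dimension, whatever kind of classifier it outputs, assuming the hardness of tensor PCA. Under the same assumption, five is exactly the degree at which certificates of constant radius become impossible. For networks with square activations, the two results give a complete dichotomy between two and three hidden layers.

## 1 Introduction

Accurate classifiers can be very unstable to adversarial perturbations. Fawzi et al. (2015) explained this instability by a lack of flexibility. They bounded the robustness of linear and quadratic classifiers by a *distinguishability* measure, and found that the limit is usually much larger for the more flexible family. Their trained quadratic and cubic classifiers nevertheless remained fragile on natural images, and they suggested that a better training procedure could approach the limit. Does such a procedure exist? Must it be able to find adversarial perturbations? Can flexibility be increased indefinitely, or does robustness eventually become computationally unreachable?

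We measure a learning algorithm by its *loss*: the ratio between the radius at which some polynomial of degree $k$ is robust and the radius that the algorithm delivers. Our two main results are as follows.

- For $k\le4$, a constant loss is achievable in polynomial time (Theorem 5.1).
- For $k\ge6$, a loss of $d^{1/250}$ in dimension $d$ is not achievable in polynomial time, under a standard hypothesis on tensor PCA (Theorem 6.1).

Without robustness there is no such transition, since polynomial classifiers of any fixed degree are learnable by linear programming. Along the way, we extend the distinguishability bound to all degrees.

The closest work is that of Awasthi et al. (2019). They reduce robust learning of polynomial classifiers to the search for adversarial examples, through the ellipsoid method. This gives loss $1$ for linear classifiers (see also Montasser et al., 2020) and loss $O(\sqrt{\log d})$ for quadratic classifiers in $\ell_\infty$. They leave higher degrees open, and their hardness results concern learners that must output a polynomial classifier. In degree three, finding adversarial examples contains the computation of tensor norms, which is NP-hard (Hillar and Lim, 2013) and believed to be hard within polynomial factors. To our knowledge, no dimension-free guarantee was known beyond degree two.

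Other general methods give different guarantees. Training under noise followed by randomized smoothing (Cohen et al., 2019) applies in every degree, but has Euclidean loss of order $\sqrt d$. Lange and Vasilyan (2025) and Lange et al. (2026) learn robust classifiers agnostically, under assumptions such as log-concave or Gaussian inputs. The comparison of two radii is also studied by Ashtiani et al. (2023). Searching around the test point appears in Montasser et al. (2022) and Tramèr (2022), where the search is not efficient in general.

Computational barriers to robustness were first shown by Bubeck et al. (2019) and Degwekar et al. (2019). In their tasks, the robust rule is hard to learn even in the ordinary sense once a fragile feature is erased. That mechanism is unavailable for polynomials, which are learnable under every distribution. Our construction is closer in spirit to the undetectable backdoors of Goldwasser et al. (2022). Here the backdoor must have constant degree, and must remain invisible at the adversarial example itself.

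Sec. 2 gives the setting and Sec. 3 a running example. Sec. 4 bounds the robustness in every degree. Sec. 5 presents the algorithm and Sec. 6 the hardness results. The longer proofs are in the appendix.

## 2 Problem setting

Fix a rational $p\ge2$, or $p=\infty$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^d$ and $B(x,\rho)$ for its closed balls. A *task* is the law of a pair $(x,y)$ with $\|x\|\le M$ and $y\in\{-1,1\}$. The *robust risk* of a classifier $f$ is
$$R_\rho(f)=\mathbb P\big(yf(z)\le0\text{ for some }z\in B(x,\rho)\big).$$

We say that degree $k$ is *efficiently learnable with loss* $\alpha(d)$ if there is an algorithm with the following properties.

- It receives $\rho,M,\epsilon,\delta$ and independent samples from any task on which some polynomial of degree at most $k$ has $R_\rho=0$.
- With probability at least $1-\delta$, it outputs a classifier $h$ with $R_{\rho/\alpha(d)}(h)\le\epsilon$.
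- It runs in time polynomial in $d$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of $\rho$, $M$ and the samples.
- The classifier $h$ assigns a label to every rational input, in deterministic polynomial time. It need not be a polynomial.

Table 1 summarizes the situation.

| Degree | Previously known | This paper |
|---|---|---|
| 1 | loss $1$ | |
| 2 | loss $1$ in $\ell_2$, $O(\sqrt{\log d})$ in $\ell_\infty$ | loss $O(1)$ |
| 3, 4 | loss growing as a power of $d$ | loss $O(1)$ |
| 5 | loss growing as a power of $d$ | certification is hard |
| $\ge6$ | loss growing as a power of $d$ | loss $d^{1/250}$ is impossible |

*Table 1: Efficient robust learning of polynomial classifiers. The negative results assume hypothesis (H) of Sec. 6.*

We write $f=\sum_jf_j$ for the decomposition of a polynomial into homogeneous forms. For a form $a$ of degree $j$, let $\|a\|=\sup_{\|u\|\le1}|a(u)|$, and let $a(u_1,\dots,u_j)$ be the associated symmetric multilinear form. With independent uniform signs $\sigma_i$,
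$$a(u_1,\dots,u_j)=\frac{j^j}{j!}\,\mathbb E\Big[\sigma_1\cdots\sigma_j\;a\Big(\frac1j\sum_i\sigma_iu_i\Big)\Big].\tag{1}$$
Hence, from $u_1,\dots,u_j$ in the unit ball, one can compute $v$ in the unit ball with $|a(u_1,\dots,u_j)|\le e^j|a(v)|$.

The letters $C,c$ denote positive absolute constants, and $C_k,c_k$ depend only on $k$. None of them depends on $d$ or $p$.

## 3 Running example

Let $p=2$, and consider a datapoint at the origin with label $1$. Let $W$ be a cubic form given by a tensor with independent standard Gaussian entries, let $u$ be a random unit vector, and let $\theta>0$ be small. Define
$$f_{\rm cub}(z)=1+d^{-1/2}W(z)-2\,\langle u,z\rangle^3/\theta^3.$$
Without the last term, the classifier has constant robustness at the origin. With it, $f_{\rm cub}(\theta u)\approx-1$. Telling the two cases apart is the tensor PCA problem of order three, which is believed to be hard when $\theta$ exceeds $d^{-1/12}$ by a polynomial factor.

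The weakness cannot be seen in the gradient or the Hessian at the origin, since both vanish. It is however plainly visible at the adversarial example $\theta u$, where the gradient has norm about $6/\theta$. This is unavoidable in low degree. Every univariate polynomial $\phi$ of degree at most four satisfies the corrected trapezoidal rule
$$\phi(1)-\phi(0)=\tfrac12\big(\phi'(0)+\phi'(1)\big)+\tfrac1{12}\big(\phi''(0)-\phi''(1)\big).\tag{2}$$
In contrast, the quintic
$$\phi_{\rm step}(t)=1-20t^3+30t^4-12t^5$$
goes from $1$ to $-1$ on $[0,1]$, with vanishing first and second derivatives at both ends.

The example suggests three points, which the rest of the paper makes precise.

- **Robust learning should avoid verification.** Deciding whether a cubic is robust is already out of reach.
- **Up to degree four, a sharp transition is visible from one of its endpoints.** Only derivatives of order at most two are involved, and their norms can be estimated efficiently.
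- **From degree five on, a transition can be hidden from both endpoints.**

## 4 Upper limit on the robustness of polynomial classifiers

A polynomial can be robust at a point while being extremely small there, so that it is close to polynomials that are not robust. The following lemma removes this degeneracy by averaging translates. Let $[f]=\sum_jM^j\|f_j\|$.

**Lemma 4.1.** *Let $f$ have degree at most $k\ge1$, and let $0<\rho\le M$. There is a polynomial $g$ of degree at most $k$, with $g_k=f_k$ and $[g]\le C_k[f]$, that has the following property. If $\|x\|\le M$ and $yf>0$ on $B(x,\rho)$, then*
$$yg(z)\ge c_k(\rho/M)^k\,[f]\qquad\text{for all }z\in B(x,\rho/2).$$

The proof is in Appendix A.1. A first consequence is a limit on robustness. Let $\|\cdot\|_*$ be the norm on symmetric tensors that is dual to the norm on forms; for $p=2$ and order two it is the nuclear norm. Define the distinguishability of order $k$ by
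$$D_k=\max_{0\le j\le k}M^{-j}\,\big\|\mathbb E[y\,x^{\otimes j}]\big\|_*.$$

**Theorem 4.2.** *Every polynomial $f$ of degree at most $k$ satisfies, for $0<\rho\le M$,*
$$\rho\le C_kM\big(D_k+R_\rho(f)\big)^{1/k}.$$

*Proof.* The case $f=0$ is trivial, so normalize $[f]=1$. Let $g$ be given by Lemma 4.1. Then $|g|\le C_k$ on the data, and
$$c_k(\rho/M)^k\big(1-R_\rho(f)\big)-C_kR_\rho(f)\le\mathbb E[yg(x)]\le C_kD_k.$$
Rearranging gives the claim. ∎

For $k=1,2$, this has the shape of the bounds of Fawzi et al. (2015). It concerns the robust risk rather than the average distance to the boundary, and it needs no condition on eigenvalues. We now turn to the question of reaching whatever radius is actually available.

## 5 Robust learning of cubic and quartic classifiers

**Theorem 5.1.** *Degree four is efficiently learnable with loss $C$, where $C$ is an absolute constant. Moreover, the learned classifier comes with a polynomial-time certification procedure. Its certificates of radius $\rho/C$ are always valid, and with probability at least $1-\delta$ they cover a fraction at least $1-\epsilon$ of the task.*

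We first describe the classifier (Sec. 5.1), and then its training (Sec. 5.2).

### 5.1 Classification by a symmetric game

A polynomial $f$ of degree at most four has a unique *polar form* (see Ramshaw, 1989). This is the symmetric function $\mathbf f(x_1,x_2,x_3,x_4)$, affine in each argument, with $\mathbf f(x,x,x,x)=f(x)$. For independent random vectors $X,Z$, define the payoff
$$F(X,Z)=\mathbb E\,\mathbf f(X,X,Z,Z).$$
It is symmetric in $X$ and $Z$. It depends only on their first two moments, and is affine in the moments of each.

For a random vector $X$, let $N(X)$ be the $\ell_p$ norm of the vector with entries $(\mathbb EX_i^2)^{1/2}$. Then $N$ is a norm, it equals $\|\cdot\|$ on deterministic vectors, and $\|\mathbb EX\|\le N(X)$. Define the strategy sets
$$\mathcal M(z,s)=\{X:\ N(X-z)\le s\}.$$
In terms of the mean $m$ and second moment matrix $V$ of $X-z$, this set is described by
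$$V\succeq mm^T,\qquad\|\operatorname{diag}V\|_{p/2}\le s^2.$$
It is compact and convex because $p\ge2$, and it has an efficient separation oracle. Zero-sum games with payoff $F$ on such sets therefore satisfy the minimax theorem. They can be solved to any precision in time polynomial in the input size and the number of digits (Grötschel et al., 1988). For $p\in\{2,\infty\}$ they are semidefinite programs.

Given $r>0$, define
$$\mathrm{val}_f(z)=\max_{X\in\mathcal M(z,21r)}\ \min_{Z\in\mathcal M(z,21r)}F(X,Z),$$
$$\mathrm{cert}_f(x,y)=\max_{X\in\mathcal M(x,20r)}\ \min_{Z\in\mathcal M(x,22r)}yF(X,Z).$$
The *game classifier* $h_f$ computes $\mathrm{val}_f(z)$ within $1/200$ and returns the sign of the result.

**Lemma 5.2.** *If $\|z-x\|\le r$, then $y\,\mathrm{val}_f(z)\ge\mathrm{cert}_f(x,y)$. In particular, $\mathrm{cert}_f(x,y)\ge1/100$ implies that $h_f=y$ on $B(x,r)$.*

*Proof.* By the triangle inequality,
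$$\mathcal M(x,20r)\subset\mathcal M(z,21r)\subset\mathcal M(x,22r).$$
Let $X^*$ attain $\mathrm{cert}_f(x,y)$. Then $X^*$ is available in the game at $z$, and $yF(X^*,Z)\ge\mathrm{cert}_f(x,y)$ for every strategy $Z$ of that game. If $y=1$, the maximizing player uses $X^*$. If $y=-1$, the minimizing player uses $X^*$, and the claim follows from the symmetry of $F$. ∎

The lemma says nothing about the robustness of $f$. The game classifier is correct on the whole ball even when $f$ has adversarial examples there.

### 5.2 Training procedure

The main technical step is that a failure to certify can always be turned into a useful linear constraint on $f$.

**Lemma 5.3.** *There are an absolute constant $c>0$ and a deterministic polynomial-time procedure with the following property. Given $f$ of degree at most four, a labeled point $(x,y)$ and a radius $\rho_0$, it does one of two things.*

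1. *It correctly declares that $\mathrm{cert}_f(x,y)\ge1/100$, where $r=c\rho_0$.*
2. *It finds $u$ with $\|u\|\le\rho_0$ that violates one of the inequalities*
$$yf(x+u)\ge1,\qquad-1\le f_4(u)\le1.\tag{3}$$

The proof is in Appendix A.2. As in Awasthi et al. (2019), we now feed violated constraints to the ellipsoid method. The difference is that we stop when $h_f$ is certified, which can happen while $f$ still violates (3) in directions that we cannot find.

*Proof of Theorem 5.1.* By increasing $M$ and rescaling, assume that $\rho\le M=1$. Let $f^*$ be a polynomial of degree at most four with $R_\rho(f^*)=0$. Scale it so that $c_4\rho^4[f^*]=2$, where $c_4$ is the constant of Lemma 4.1.

Let $g$ be the polynomial given by that lemma. For almost every $(x,y)$, we have $yg\ge2$ on $B(x,\rho/2)$. Also $\rho^4\|g_4\|\le2/c_4$. Hence there is an absolute constant $c_0\le1/2$ such that $\rho_0=c_0\rho$ satisfies $\rho_0^4\|g_4\|\le1/2$.

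Let $\mathcal K$ be the set of polynomials of degree at most four that satisfy (3) for almost every $(x,y)$ and all $\|u\|\le\rho_0$. These inequalities are linear in the $O(d^4)$ coefficients. The polynomial $g$ satisfies them with slack $1/2$, and they only involve points of $B(0,2)$. Thus $\mathcal K$ contains a cube of side $c\,d^{-4}$ centered at $g$. By (1), the coefficients of $g$ are at most $C\rho^{-4}$ in absolute value.

Start the ellipsoid method from a ball of radius $Cd^2\rho^{-4}$, which contains this cube. By the usual volume argument, it can make at most $T=O(d^8\log(2d/\rho))$ cuts that are valid for $\mathcal K$.

At each step, let $f$ be the current center. Draw $\lceil\epsilon^{-1}\log((T+1)/\delta)\rceil$ fresh samples and apply Lemma 5.3 to each of them.

- If a violated inequality is found, cut with it. Almost surely it is valid for $\mathcal K$.
- If all the samples are certified, output $h_f$.

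The algorithm stops within $T+1$ steps. A center that is certified on less than a fraction $1-\epsilon$ of the task passes its test with probability at most $\delta/(T+1)$. A union bound and Lemma 5.2 give $R_r(h_f)\le\epsilon$ with probability at least $1-\delta$, where $r=cc_0\rho$. ∎

### 5.3 Illustration on the running example

The polynomial $f_{\rm cub}$ is a constant plus a cubic form, so $\mathbf f_{\rm cub}(0,0,z,z)=1$ for every $z$. The strategy $X=0$ therefore shows that $\mathrm{cert}(0,1)\ge1$. For any $r\ge\theta$, the game classifier gives the correct label to $\theta u$, although $f_{\rm cub}$ does not. The certificate is obtained without learning whether the direction $u$ is present.

More generally, for deterministic strategies, the symmetry of $F$ is exactly identity (2) on the segment that joins them.

## 6 Hardness in higher degrees

We use the tensor PCA problem of Montanari and Richard (2014). Let $W\in(\mathbb R^n)^{\otimes5}$ have independent standard Gaussian entries, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$.

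**Hypothesis (H).** *No family of polynomial-size circuits distinguishes $W$ from $n^{9/8}v^{\otimes5}+W$, with both error probabilities at most $1/3$, for all large $n$.*

The circuits read polynomially many bits of each entry. The conjectured threshold for the signal strength is $n^{5/4}$, so (H) lies well inside the conjectured hard regime. That threshold is supported by sum-of-squares lower bounds (Hopkins et al., 2017), by low-degree lower bounds (Kunisky et al., 2019), and by reductions from variants of planted clique (Brennan and Bresler, 2020).

**Theorem 6.1.** *Assume (H). For every $k\ge6$, degree $k$ is not efficiently learnable with loss $d^{1/250}$.*

### 6.1 A transition hidden from both endpoints

We embed a homogeneous version of $\phi_{\rm step}$ in a random quintic. Let $\Omega$ be the finite set of pairs $\omega=(f,x)$, where $f$ is a quintic form on $\mathbb R^{n+1}$, $x\in\mathbb R^{n+1}$, and all coefficients and coordinates are multiples of $n^{-10}$ in $[-n,n]$. We write $-\omega=(-f,x)$ and set $\theta=n^{-1/40}$. The *advantage* of a circuit between two laws is the absolute difference of its acceptance probabilities.

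**Lemma 6.2.** *For large $n$, there are laws $P$ and $Q$ on $\Omega$ with the following properties.*

1. *Let $(f,x)$ be in the support of $Q$. Then $\|x\|_2\le2$, $f(x)\ge1/2$, and $|f|\le2$ on the Euclidean unit ball. Moreover, $f(z)\ge1/5$ whenever $\|z-x\|_2\le1/4$.*
2. *There is a random triple $(f,x,x')$ such that both $(f,x)$ and $(-f,x')$ have law $P$, and $\|x-x'\|_2\le\theta+n^{-9}$. With probability $1-o(1)$,*
$$\|x-x'\|_p\le C\theta\sqrt{\log n}\;n^{1/p-1/2}.$$
3. *Assume (H). For every polynomial $t(n)$, there are infinitely many $n$ for which no circuit of size $t(n)$ has advantage more than $1/100$ between $P$ and $Q$.*

The proof is in Appendix A.3. A learner sees many samples, so an advantage of $1/100$ per sample is too large for our purpose. We reduce it with a standard variant of the hard-core lemma (Impagliazzo, 1995; Maurer and Tessaro, 2010), proved in Appendix A.4 for completeness.

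**Lemma 6.3.** *Let $P,Q$ be laws on a set of strings of length $b$. Given $t$ and $\gamma>0$, there is $t'=\mathrm{poly}(t,b,1/\gamma)$ with the following property. Suppose that circuits of size $t'$ have advantage at most $1/100$ between $P$ and $Q$. Then there is a law $P'$, within total variation distance $1/100$ of $P$, such that circuits of size $t$ have advantage at most $\gamma$ between $P'$ and $Q$.*

### 6.2 Hardness of learning

*Proof of Theorem 6.1.* Encode $\omega=(f,x)$ as a vector by listing the coefficients of $f$, multiplied by $n^6$, followed by $x$. A datapoint consists of two such blocks, so that
$$d=2\Big(\tbinom{n+5}{5}+n+1\Big)\le n^5$$
for large $n$. For $i=1,2$, let $E_i$ be the function that evaluates the form stored in block $i$ at the point stored in block $i$. It is a polynomial of degree six on $\mathbb R^d$.

Choose a rational $\rho$ between $\frac15(n+1)^{1/p-1/2}$ and $\frac14(n+1)^{1/p-1/2}$, and let $r=\rho\,d^{-1/250}\ge\rho\,n^{-1/50}$.

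Suppose that a learner with loss $d^{1/250}$ exists. Run it with $\epsilon=\delta=1/100$, and enforce its time bounds on all inputs. It uses $m=\mathrm{poly}(n)$ samples. Training followed by one evaluation is computed by a circuit of some polynomial size $t$. Apply Lemmas 6.2 and 6.3 with this $t$ and $\gamma=1/(100(m+1))$. For infinitely many $n$, they provide a law $P'$. Fix a large such $n$.

*The tasks.* In both tasks, $y$ is a uniform sign and the datapoint is $(y\omega_1,y\omega_2)$, where $y,\omega_1,\omega_2$ are independent.

- In task 1, $\omega_1\sim Q$ and $\omega_2\sim P'$.
- In task 2, $\omega_1\sim P'$ and $\omega_2\sim Q$.

A perturbation of norm $\rho$ moves each stored point by at most $1/4$ in Euclidean norm. It changes each stored coefficient by at most $n^{-6}$, which changes the value of the form by $O(1/n)$. By Lemma 6.2(1), $R_\rho(E_i)=0$ on task $i$. The learner's guarantee therefore applies to both tasks.

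*The attack.* Train $h$ on task 1. With probability at least $0.97$, over the training and a fresh point $(\omega_1,\omega_2)$ of class $1$, we have $h=1$ on the ball of radius $r$ around that point. If the fresh $\omega_2$ is drawn from $P$ instead of $P'$, the probability is at least $0.96$.

Now replace $\omega_2=(f,x)$ by $(f,x')$, using Lemma 6.2(2). Since $\theta\sqrt{\log n}=o(n^{-1/50})$, this perturbation has norm at most $r$ with probability $1-o(1)$. The new block has the law of $-\omega_2$. Passing back from $P$ to $P'$, we obtain
$$\mathbb P\big(h(\omega_1,-\omega_2)=1\big)\ge0.94,\qquad\omega_1\sim Q,\quad\omega_2\sim P'.$$

*The contradiction.* This experiment uses $m+1$ independent draws from $P'$. Replace them one at a time by draws from $Q$. Once the other draws, the labels and the learner's coins are fixed, the outcome is computed by a circuit of size $t$. Each replacement therefore changes the probability by at most $\gamma$. Hence, when *all* training and test blocks are drawn from $Q$,
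$$\mathbb P\big(h(\omega_1,-\omega_2)=1\big)\ge0.93.$$

Apply the same argument to task 2. Start from a point $(-\omega_1,-\omega_2)$ of class $-1$ and perturb its first block. In the same final experiment, this gives
$$\mathbb P\big(h(\omega_1,-\omega_2)=-1\big)\ge0.93,$$
which is a contradiction. ∎

The learner may even be told that one of the two explicit polynomials $E_1,E_2$ is robust. It cannot determine which one, and no efficient way of combining them helps.

### 6.3 The exact threshold for certification and for depth

Let $p=2$. A *certifier of radius $r$* for degree $k$ is a deterministic polynomial-time algorithm $\mathcal A(f,x)\in\{1,-1,\text{abstain}\}$, defined for polynomials of degree at most $k$, with two properties.

- *Completeness.* It returns $\operatorname{sign}f(x)$ whenever $|f|\le2$ on the unit ball, $\|x\|_2\le2$ and $|f(x)|\ge1/2$.
- *Consistency.* For any $f$, it never returns opposite labels at two points within distance $r$.

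The inputs in the first condition all have constant robustness. The second condition is necessary for the answers to be valid certificates for *any* classifier derived from $f$.

**Theorem 6.4.** *For $k\le4$, there is a certifier of constant radius. Under (H), for $k\ge5$ there is no certifier of radius $2d^{-1/40}$.*

*Proof.* Let $k\le4$. If $|f|\le2$ on the unit ball, then restricting to lines through the origin gives $\|f_j\|\le C$ for all $j$. By (1), $f$ is $C$-Lipschitz on $B(0,3)$. Thus, on the inputs in the completeness condition, $4f$ satisfies (3) with $y=\operatorname{sign}f(x)$ and a small absolute $\rho_0$. Run the procedure of Lemma 5.3 on $4f$, and return $y$ if it certifies. This is complete, and it is consistent by Lemma 5.2.

Let $k\ge5$ and $d=n+1$. By completeness, the events $\mathcal A(f,x)=1$ and $\mathcal A(-f,x)=-1$ hold surely under $Q$. For infinitely many $n$, each therefore has probability at least $0.99$ under $P$. Apply the first to $(f,x)$ and the second to $(-f,x')$, where $(f,x,x')$ is the triple of Lemma 6.2(2). With positive probability, $\mathcal A(f,x)=1$ and $\mathcal A(f,x')=-1$. This contradicts consistency. ∎

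Finally, consider networks with affine layers, the activation $t\mapsto t^2$, and unrestricted width and weights. With $L$ hidden layers, they compute exactly the polynomials of degree at most $2^L$, because $4ab=(a+b)^2-(a-b)^2$. Theorems 5.1 and 6.1 thus cover every depth.

**Corollary 6.5.** *Assume (H). Square-activation networks with a fixed number $L$ of hidden layers are efficiently learnable with constant loss if and only if $L\le2$.*

## 7 Discussion and perspectives

Flexibility has two opposite effects. It raises the best achievable robustness, and past a certain point it puts that robustness out of reach of efficient training. This point is not the degree at which verification becomes hard. Cubic and quartic classifiers cannot be verified efficiently, yet their robustness can be learned and certified up to a constant factor.

Our results have several limitations. The constant in Theorem 5.1 is very large, and the classifier solves a convex program at each input, so we make no practical claim. The positive result concerns the realizable case, and the negative results are conditional on (H). In degree five, we prove that certification is hard, but learning from samples remains open. Finally, the tasks of Theorem 6.1 have a ratio $M/\rho$ that is polynomial in $d$. It would be interesting to know whether hardness persists when this ratio is bounded.

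## A Proofs

### A.1 Proof of Lemma 4.1

For $1\le j\le k$, choose a unit vector $w_j$ with $|f_j(w_j)|=\|f_j\|$. Define
$$g(z)=\frac1{2k}\sum_{j=1}^k\int_{-1}^1f\Big(z+\frac\rho2\,t\,w_j\Big)\,dt.$$
Translations preserve the top form, so $g_k=f_k$. These translations have norm at most $M$, so the binomial expansion and (1) give $[g]\le C_k[f]$.

Suppose that $yf>0$ on $B(x,\rho)$, and let $z\in B(x,\rho/2)$. Then $yg(z)$ is the average of $|f|$ over the $k$ segments. All norms on univariate polynomials of degree at most $k$ are equivalent. Hence, for all $i$ and $j$, the coefficient of $t^i$ in $f(z+tw_j)$ is at most $C_k\rho^{-i}yg(z)$ in absolute value.

For $i=j$, this coefficient is
$$f_j(w_j)+\sum_{l>j}\binom lj f_l(w_j,\dots,w_j,z,\dots,z),$$
with $j$ copies of $w_j$ in each term. Since $\|z\|\le2M$, formula (1) gives
$$M^j\|f_j\|\le C_k(M/\rho)^k\,yg(z)+C_k\sum_{l>j}M^l\|f_l\|.$$
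The same inequality holds for $j=0$, using the constant coefficient $f(z)$. Downward induction on $j$ yields $[f]\le C_k(M/\rho)^k\,yg(z)$. ∎

### A.2 Proof of Lemma 5.3

We use the following algorithmic form of Grothendieck's inequality.

**Theorem A.1** (Alon and Naor, 2006). *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, given a matrix $(A_{ij})$, finds signs $\sigma_i,\tau_j$ such that*
$$\Big|\sum_{i,j}A_{ij}\langle\xi_i,\zeta_j\rangle\Big|\le C\sum_{i,j}A_{ij}\sigma_i\tau_j$$
*for all unit vectors $\xi_i,\zeta_j$ in a Hilbert space.*

**Lemma A.2.** *Let $b$ be a bilinear form, and let $X,Y$ be random vectors on the same probability space. From $b$ and the second moments of the coordinates, one can compute $u,v$ in the unit ball with*
$$|\mathbb E\,b(X,Y)|\le C\,N(X)N(Y)\,b(u,v).$$

*Proof.* We may assume that $N(X),N(Y)>0$. Let $\alpha_i=(\mathbb EX_i^2)^{1/2}$ and $\beta_j=(\mathbb EY_j^2)^{1/2}$, and ignore zero coordinates. Apply Theorem A.1 to $A_{ij}=\alpha_i\beta_j\,b(e_i,e_j)$ and to the unit vectors $X_i/\alpha_i$ and $Y_j/\beta_j$ of $L^2$. Take $u_i=\sigma_i\alpha_i/N(X)$ and $v_j=\tau_j\beta_j/N(Y)$. ∎

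We now prove Lemma 5.3.

**Normalization.** Replacing $f$ by $u\mapsto yf(x+\rho_0u)$, we may assume that $x=0$, $y=1$ and $\rho_0=1$. Polar forms commute with this change of variables, by uniqueness. Write $f=a_0+\dots+a_4$ for the homogeneous parts. If $a_0<1$, then $u=0$ violates (3), so assume that $a_0\ge1$.

Let $L\ge9$ be an absolute integer constant, to be fixed at the end. The constants $C$ below do not depend on $L$. Set
$$s=20r=L^{-4},\qquad q=a_0+a_1+a_2,\qquad A=a_0+\|a_2\|,\qquad\Lambda=a_0+s^2\|a_2\|.$$
Note that $s^2A\le\Lambda$.

Call a vector $v$ in the unit ball *safe* if $|a_4(v)|\le1$ and $f(tv)\ge1$ for all $t\in\{\pm s,\pm Ls,\pm\frac12,\pm1\}$. The procedure constructs polynomially many vectors and tests each of them. A vector that is not safe gives a violation of (3). It remains to show that if all the tested vectors are safe, then $\mathrm{cert}_f(0,1)\ge1/100$.

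**Step 1: consequences of safety.** Let $v$ be safe, and let $o=a_1+a_3$ be the odd part of $f$. At $v$ and at $v/2$, the even part of $f$ dominates $|o|$ and is at most $2A$. Since $a_3(v)=\frac43\big(o(v)-2o(v/2)\big)$, and since the even part is nonnegative at $v$,
$$|a_3(v)|\le8A,\qquad a_2(v)\ge-2a_0.\tag{4}$$
Using $L^3s=1/L$, it follows that for $t\in\{\pm s,\pm Ls\}$,
$$q(tv)=f(tv)-t^3a_3(v)-t^4a_4(v)\ge-9A(Ls)^3\ge-9\Lambda/L.\tag{5}$$

**Step 2: two strategies.** Compute an optimal strategy $Z\in\mathcal M(0,1.1s)$ for the minimizing player. By the minimax theorem, $\mathrm{cert}_f(0,1)\ge F(X,Z)$ for every $X\in\mathcal M(0,s)$.

Compute $X\in\mathcal M(0,s)$ that maximizes $S=\mathbb Ea_2(X)$. Multiplying $X$ by an independent uniform sign, we may assume that $\mathbb EX=0$. Both $0$ and $Z/1.1$ belong to $\mathcal M(0,s)$, so
$$S\ge0,\qquad\mathbb Ea_2(Z)\le1.21\,S.\tag{6}$$

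The polar form of $a_j$ is the average of its multilinear form over the $j$-element subsets of the four arguments. The terms that are linear in $X$ have zero mean. Therefore
$$F(X,Z)=a_0+\tfrac12\mathbb Ea_1(Z)+\tfrac16S+\tfrac16\mathbb Ea_2(Z)+\tfrac12T_3+T_4,$$
where $T_3=\mathbb Ea_3(X,X,Z)$ and $T_4=\mathbb Ea_4(X,X,Z,Z)$. With $Y=\frac59Z$, this can be rewritten as
$$F(X,Z)=\tfrac9{10}\mathbb Eq(Y)+\tfrac1{10}a_0+\tfrac16S-\tfrac19\mathbb Ea_2(Z)+\tfrac12T_3+T_4.$$
Since $\frac16-\frac{1.21}9>\frac1{32}$, inequality (6) gives
$$\mathrm{cert}_f(0,1)\ge\frac{a_0+S}{32}+\frac9{10}\mathbb Eq(Y)-|T_3|-|T_4|.\tag{7}$$

**Step 3: the cubic and quartic terms.** Apply Lemma A.2 to the bilinear form $a_3(\cdot,\cdot,\mathbb EZ)$ and the pair $(X,X)$, and then apply (1). This gives $v_3$ in the unit ball with $|T_3|\le Cs^3|a_3(v_3)|$.

Next apply Lemma A.2 to $\mathbb Ea_4(\cdot,\cdot,Z,Z)$ and $(X,X)$, obtaining vectors $u,v$. Apply it again to $a_4(u,v,\cdot,\cdot)$ and $(Z,Z)$, and then apply (1). This gives $v_4$ in the unit ball with $|T_4|\le Cs^4|a_4(v_4)|$.

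Test $v_3$ and $v_4$. By (4),
$$|T_3|+|T_4|\le Cs^3A\le C\Lambda/L.\tag{8}$$

**Step 4: the linear and quadratic parts.** Compute and test $v_1$ in the unit ball with $a_1(v_1)\ge\|a_1\|/2$. Taking $t=-s$ in (5) gives $s\,a_1(v_1)\le\Lambda+9\Lambda/L$. Hence
$$s\|a_1\|\le4\Lambda.\tag{9}$$

Maximize $|\mathbb Ea_2(X')|$ over $X'\in\mathcal M(0,1)$, which amounts to two convex programs. The maximum is at least $\|a_2\|$. Lemma A.2 and (1) then give $v_2$ in the unit ball with $\|a_2\|\le C|a_2(v_2)|$. Test $v_2$.

If $a_2(v_2)\ge0$, then $s^2a_2(v_2)\le S$, because $sv_2\in\mathcal M(0,s)$. Otherwise $|a_2(v_2)|\le2a_0$ by (4). In both cases,
$$\Lambda\le C(a_0+S).\tag{10}$$

**Step 5: the term $\mathbb Eq(Y)$.** We use the truncation argument of Alon and Naor (2006). Let
$$G=\mathbb EY+\operatorname{Cov}(Y)^{1/2}\sigma,$$
where $\sigma$ is a vector of four-wise independent uniform signs, on an explicit sample space of polynomial size. Then $G$ has the same first two moments as $Y$. Thus $\mathbb Eq(G)=\mathbb Eq(Y)$ and $N(G)\le s$. Expanding the fourth power gives $\mathbb EG_i^4\le3(\mathbb EG_i^2)^2$.

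Define $G'_i=G_i$ if $G_i^2\le L^2\,\mathbb EG_i^2$, and $G'_i=0$ otherwise. Then $\|G'\|\le Ls$ surely. Moreover $\mathbb E(G_i-G_i')^2\le3\,\mathbb EG_i^2/L^2$, so
$$N(G-G')\le\sqrt3\,s/L,\qquad N(G+G')\le2s.$$

Test every value of $G'/(Ls)$. By (5), $\mathbb Eq(G')\ge-9\Lambda/L$. Also
$$q(G)-q(G')=a_1(G-G')+a_2(G-G',G+G').$$
By Lemma A.2, (1) and (9), the expectation of the right side is at most
$$\frac CL\big(s\|a_1\|+s^2\|a_2\|\big)\le\frac{C\Lambda}L$$
in absolute value. Therefore
$$\mathbb Eq(Y)\ge-C\Lambda/L.\tag{11}$$

**Conclusion.** Combining (7), (8), (10) and (11),
$$\mathrm{cert}_f(0,1)\ge\Big(\frac1{32}-\frac CL\Big)(a_0+S)\ge\frac1{64}$$
for a large enough absolute $L$. The lemma holds with $c=L^{-4}/20$.

The convex programs and square roots are computed to polynomially many bits, and tested vectors are rounded toward zero. The coefficients of $f$ have polynomial bit length, so the resulting additive errors can be made exponentially small. They are absorbed by the gap between $1/64$ and $1/100$. ∎

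### A.3 Proof of Lemma 6.2

A *standard Gaussian form* of degree $j$ is $z\mapsto\langle W,z^{\otimes j}\rangle$, where $W$ has independent standard Gaussian entries. Its law is invariant under orthogonal maps and under negation.

Let $W$ be such a form of degree five on $\mathbb R^{n+1}$. A union bound over a net of the sphere gives $\sup_{\|z\|_2\le1}|W(z)|\le C_0\sqrt n$ with probability $1-o(1)$. Let $\tau=1/(100C_0\sqrt n)$.

We define the laws over the reals, then clip all entries to $[-n,n]$ and round them toward zero to multiples of $n^{-10}$. This operation commutes with negation.

**The law $Q$.** Let $x$ be uniform on the Euclidean unit sphere, and let
$$f=\langle x,\cdot\rangle^5+\tau W,$$
with $W$ conditioned on the bound above. Then $|f|\le1.01$ on the unit ball and $f(x)\ge0.99$. For $\|z-x\|_2\le1/4$,
$$f(z)\ge(3/4)^5-(5/4)^5/100>0.206.$$
Clipping has no effect here, and rounding changes these estimates by $o(1)$. This proves part 1.

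**The law $P$.** Let $(x,u)$ be a uniformly random orthonormal pair, independent of $W$, and let $x'=x\cos\theta+u\sin\theta$. Define the linear forms
$$\beta=\frac{\langle u,\cdot\rangle}{\sin\theta},\qquad\alpha=\langle x,\cdot\rangle-\beta\cos\theta.$$
They form the basis dual to $(x,x')$ on the plane spanned by these points, and they vanish on its orthogonal complement. Set
$$\Psi=\sum_{j=0}^2\binom5j\cos^j\theta\;\big(\alpha^{5-j}\beta^j-\beta^{5-j}\alpha^j\big),\qquad f=\Psi+\tau W.$$
Let $P$ be the law of $(f,x)$.

The pair $(x,x')$ is exchangeable. Exchanging its two points exchanges $\alpha$ and $\beta$, which negates $\Psi$. Hence $(-f,x')$ also has law $P$.

The vector $x-x'$ has Euclidean length at most $\theta$ and a uniform direction. With probability $1-o(1)$, all its coordinates are therefore at most $C\theta\sqrt{\log n/n}$ in absolute value. This proves part 2.

**The view from $x$.** We have $\langle x,\cdot\rangle^5=(\alpha+\beta\cos\theta)^5$. Comparing with the definition of $\Psi$ shows that $\Psi-\langle x,\cdot\rangle^5$ is divisible by $\beta^3$. Consequently
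$$\Psi=\langle x,\cdot\rangle^5+\sum_{j=3}^5b_j\,\langle x,\cdot\rangle^{5-j}\langle u,\cdot\rangle^j,\qquad|b_j|\le C\theta^{-j},$$
where the $b_j$ are explicit functions of $\theta$.

Choose coordinates $z=(z_0,z')\in\mathbb R\times\mathbb R^n$ with $x=e_0$, and write $u=(0,v)$. Grouping the entries of $W$ by the number of nonzero indices gives
$$f(z)=z_0^5+\tau\sum_{j=0}^5\binom5j^{1/2}z_0^{5-j}\Big(W_j(z')+\lambda_j\langle v,z'\rangle^j\Big).\tag{12}$$
Here the $W_j$ are independent standard Gaussian forms of degree $j$. We have $\lambda_j=0$ for $j\le2$, and $|\lambda_j|\le C\sqrt n\,\theta^{-j}$ for $j\ge3$. In particular,
$$|\lambda_3|,|\lambda_4|\le Cn^{3/5},\qquad|\lambda_5|\le Cn^{5/8}.\tag{13}$$
For any fixed unit vector $v$, applying a uniformly random orthogonal map to the pair $(f,e_0)$ in (12) gives the law $P$. If all the $\lambda_j$ are replaced by zero, it gives $Q$, up to total variation $o(1)$.

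**The reduction.** Suppose that part 3 fails. Then, for all large $n$, some polynomial-size circuit $D$ has advantage more than $1/100$ between $P$ and $Q$. We are given $Y=\lambda v^{\otimes5}+W$ with $\lambda\in\{0,n^{9/8}\}$. Let $J$ be a large absolute constant.

First, append to $Y$ a list of $3J-1$ fresh Gaussian tensors. Multiply the list by an orthogonal $3J\times3J$ matrix whose first column has all entries equal to $1/\sqrt{3J}$. This gives $3J$ tensors with the same spike $v$, strength $\lambda'=\lambda/\sqrt{3J}$, and independent standard noise.

Divide them into $J$ triples. From each triple $(Y',Y'',Y''')$, form
$$Y_5=Y',\qquad Y_4=Y''(e_1,\cdot,\cdot,\cdot,\cdot),\qquad Y_3=n^{-1/2}\sum_iY'''(e_i,e_i,\cdot,\cdot,\cdot).$$
Each $Y_j$ is a multiple of $v^{\otimes j}$ plus an independent standard Gaussian tensor. For $j=5,4,3$, the multiples are respectively
$$\lambda',\qquad\operatorname{sign}(v_1)\,\lambda'/\sqrt n,\qquad\lambda'/\sqrt n.$$
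In the planted case, their absolute values exceed the bounds in (13) for large $n$, because $5/8>3/5$.

Guess the sign of $v_1$. Replace each $Y_j$ by $\kappa_jY_j+(1-\kappa_j^2)^{1/2}W_j'$, with fresh noise $W_j'$. Choose $\kappa_j\in[-1,1]$ so that the multiple becomes $\lambda_j$ when the spike is present and the guess is correct. Use these tensors for the terms $j=3,4,5$ of (12), use fresh noise for $j\le2$, and apply a fresh random orthogonal map.

We obtain $J$ pairs, which are independent given $v$. If $\lambda=0$, their law is $Q$ up to $o(1)$, for either guess. If $\lambda=n^{9/8}$, their law is $P$ for the correct guess.

For each of the two guesses, compute the fraction of pairs accepted by $D$. Declare that a spike is present if either fraction differs from $\mathbb P_Q(D=1)$ by more than $1/200$. That probability is hard-wired into the circuit. By Hoeffding's inequality, the two error probabilities sum to at most $1/10$ for large $J$ and $n$.

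Before rounding, each output entry has a density bounded by a polynomial in $n$. Carrying out the reduction with polynomially many bits therefore changes the law of the rounded outputs by $o(1)$. Finally, fix the random bits by averaging. The resulting polynomial-size circuits contradict (H). ∎

### A.4 Proof of Lemma 6.3

Let $\mathcal P$ be the convex set of laws within total variation distance $1/100$ of $P$. Suppose that no law in $\mathcal P$ has the required property. By the minimax theorem, there is a convex combination $\bar D$ of circuits of size $t$ and their negations such that
$$\mathbb E_{P'}\bar D-\mathbb E_Q\bar D>\gamma\qquad\text{for all }P'\in\mathcal P.$$
By Hoeffding's inequality and a union bound over at most $2^b$ strings, some average $D$ of $O(b/\gamma^2)$ of these circuits is uniformly within $\gamma/2$ of $\bar D$. Thus $\mathbb E_{P'}D>\mathbb E_QD$ for all $P'\in\mathcal P$.

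Obtain $P'$ from $P$ by removing mass $1/100$ where $D$ is largest and placing it at a minimizer of $D$. For every $\eta\ge\min D$,
$$P'(D>\eta)=\max\big(0,\ P(D>\eta)-1/100\big).$$
Since $\mathbb E_{P'}D>\mathbb E_QD$, some $\eta\ge\min D$ satisfies $P'(D>\eta)>Q(D>\eta)\ge0$. For this $\eta$,
$$P(D>\eta)-Q(D>\eta)>1/100.$$
The event $D>\eta$ is computed by a circuit of size $\mathrm{poly}(t,b,1/\gamma)$, which contradicts the assumption. ∎
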